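# A LEFSCHETZ THEOREM FOR TRUST REGION PROBLEMS WITH SEVERAL QUADRATIC CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider a quadratic objective and $m$ quadratic constraints on the unit ball of $\mathbb R^n$, with normalized data and no convexity or regularity assumption. Our main result is that every $k$-parameter family of points can be deformed into one fixed subspace, of dimension depending only on $m$, $k$, and $\epsilon$, while the objective and the constraints change by at most $\epsilon$. For fixed $m$ this gives a randomized algorithm whose arithmetic cost is nearly linear in the size of the data and polynomial in $k$ and $1/\epsilon$. Up to a tolerance $\epsilon$ in the objective and the constraints, the algorithm finds every component of a level set, decides whether two points can be joined, and computes persistent Betti numbers in degrees below $k$. Under a condition at infinity we also characterize global minimizers by the Lagrangians whose Hessians have at most $m-1$ nonpositive eigenvalues, and we show that $m-1$ cannot be lowered.

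## 1 Introduction

Let $q,c_1,\dots,c_m$ be quadratic functions on $\mathbb R^n$, and consider the problem

$$\min\{q(x): c_i(x)=0,\ i\in\mathcal E,\quad c_i(x)\le 0,\ i\in\mathcal I\},\tag{1.1}$$

where $\mathcal E$ and $\mathcal I$ partition $\{1,\dots,m\}$. Moré [18] named this problem as the motivation for his study of the case $m=1$. In that case he characterized global minimizers by a convex Lagrangian, and he reduced their computation to a search along a matrix pencil. Algorithms that run in nearly linear time at fixed accuracy are now known for one constraint [13, 14, 21].

These results rest on hidden convexity, which is lost when $m\ge2$. Yuan [22] showed that with two ellipsoidal constraints, the Celis–Dennis–Tapia (CDT) problem, the Hessian of the Lagrangian can have a negative eigenvalue at the global minimizer. The level sets can also have many components. It is then natural to ask not only for one minimizer, but for all the essentially different solutions and for the barriers between them.

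For fixed $m$ such questions have polynomial time answers. Barvinok [3] treated feasibility, and Bienstock [6] treated minimization. Grigoriev and Pasechnik [11] find a point in every component, and Basu, Pasechnik, and Roy [5] compute Betti numbers. The last two algorithms take $n^{O(m)}$ and $n^{2^{O(m)}}$ operations. Agrachev [1] and Agrachev and Lerario [2] relate the homology of a set defined by quadratics to the inertia of the Lagrangians; see Blekherman and Dunbar [7] for a recent application.

Our aim is to show that, once a tolerance is allowed, these questions do not depend on $n$. Assume that the data are normalized. Given $k\ge0$ and $0<\epsilon\le1$, we prove that there is a subspace $W$ with

$$\dim W\le C_m\,(k+1)^{(m+3)/2}\left(\frac{\log(2/\epsilon)}{\epsilon}\right)^{(m+1)/2}\tag{1.2}$$

and the following property.

*Every continuous $k$-parameter family of points in the unit ball can be deformed within the ball into $W$. Points that lie in $W$ do not move, and at no time does any of $q,c_1,\dots,c_m$ differ by more than $\epsilon$ from its initial value.*

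For $k=0$ this says that $W$ contains approximate global minimizers for all right-hand sides at once. For $k=1$ it says that $W$ preserves components and barrier heights. Larger values of $k$ give the higher connectivity of the level sets. The statement is thus a quantitative real analogue of the Lefschetz theorem, by which a complex projective manifold and a linear section have the same topology in low dimensions.

The only requirement on $W$ is that the Rayleigh–Ritz method reproduce the $m+k+3$ smallest eigenvalues of each homogenized Lagrangian. Subspaces of this kind are used for parametric eigenvalue problems by Sirković and Kressner [20] and by Kangal, Meerbergen, Mengi, and Michiels [15]. What is new here is that they control the nonconvex problem and its topology, with no eigenvalue gap and no constraint qualification.

Section 2 fixes the notation. Section 3, which is independent of the later sections, extends the characterization of global minimizers to $m$ constraints. The deformation theorem is proved in Section 4. Section 5 bounds the dimension of the subspace and computes a suitable subspace in nearly linear time, and Section 6 gives the algorithms for level sets.

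## 2 Preliminaries

Given symmetric matrices $A_1,\dots,A_r$ of order $d$, we write

$$F(z)=(z^TA_1z,\dots,z^TA_rz),\qquad A(\lambda)=\lambda_1A_1+\dots+\lambda_rA_r .$$

Norms are Euclidean or spectral, and $\mathbb S$ is the unit sphere of $\mathbb R^d$. In Sections 4 and 5 we assume that

$$\|A(\lambda)\|\le\|\lambda\|,\qquad\lambda\in\mathbb R^r.\tag{2.1}$$

Then $\|F(z)-F(z')\|\le2\|z-z'\|$ on $\mathbb S$. The symbols $C_r$ and $C_m$ denote positive constants that depend only on their subscript.

The eigenvalues of a symmetric matrix $M$ are $\mu_1(M)\le\mu_2(M)\le\cdots$, and $\sigma_K(M)$ is the sum of the first $K$. By the theorem of Fan [10],

$$\sigma_K(M)=\min\{\operatorname{tr}U^TMU: U\in\mathbb R^{d\times K},\ U^TU=I\}.\tag{2.2}$$

For a subspace $V$ with $\dim V\ge K$, let $M_V$ be the matrix of the restricted form in an orthonormal basis of $V$. The *Ritz error* of $V$ is

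$$e_K(V)=\max_{\|\lambda\|\le1}\ \big\{\sigma_K(A(\lambda)_V)-\sigma_K(A(\lambda))\big\}.\tag{2.3}$$

By (2.2) it is nonnegative and does not increase when $V$ is enlarged.

We need two standard results on flows.

**Theorem 2.1** (Łojasiewicz [17]) *A gradient trajectory of a real analytic function that remains in a compact subset of the domain converges to a critical point.*

**Theorem 2.2** (Shub [19, Theorem III.7]) *Suppose that the linearization of a smooth flow at an equilibrium has $\ell$ eigenvalues with positive real part. Then the equilibrium has a neighborhood $N$ such that all points whose forward trajectories stay in $N$ lie on one $C^1$ manifold of codimension $\ell$.*

## 3 Global Minimizers

We first show that only Lagrangians of small index are needed to describe the global minimum. The starting point is a property of the boundary of $F(\mathbb S)$.

**Lemma 3.1** *Let $r\ge2$ and $d\ge2r-1$. Let $z\in\mathbb S$, $\|\lambda\|=1$, and $\rho>0$. If the open ball with center $F(z)-\rho\lambda$ and radius $\rho$ does not meet $F(\mathbb S)$, then $\mu_{r-1}(A(\lambda))\ge\lambda^TF(z)$.*

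*Proof.* Set $\mu=\lambda^TF(z)$. The point $z$ minimizes on $\mathbb S$ the squared distance from $F$ to the center of the ball. Hence $A(\lambda)z=\mu z$ and

$$2\rho\,w^T(A(\lambda)-\mu I)w+\|F'(z)w\|^2\ge0,\qquad w\perp z.\tag{3.1}$$

Suppose that $r-1$ eigenvalues are less than $\mu$, and let $E$ be the span of corresponding eigenvectors. By (3.1), $F'(z)$ is injective on $E$. Since $\lambda^TF'(z)w=2\mu z^Tw=0$ for $w\in E$, it maps $E$ onto $\lambda^\perp$.

Regard $F$ as a function on $\mathbb{RP}^{d-1}$, and let $N\cong\mathbb{RP}^{r-1}$ be the projective space of $E\oplus\mathbb Rz$. For $0<s\le\rho$ the point $y=F(z)-s\lambda$ is not a value of $F$. Thus $G=(F-y)/\|F-y\|$ maps $\mathbb{RP}^{d-1}$ to the sphere $S^{r-1}$.

Let $z'\in N$ satisfy $G(z')=\lambda$. Then $\lambda^TF(z')>\mu-s$. Since $z$ is the only maximizer of $\lambda^TF$ on $N$, the point $z'$ is close to $z$ when $s$ is small. Also, $F(z')$ and $F(z)$ have the same component in $\lambda^\perp$. The inverse function theorem now gives $z'=z$, and $z$ is a regular point of $G|_N$. Hence $G|_N$ has odd degree.

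It follows that, in cohomology modulo 2, $G$ pulls the top class of $S^{r-1}$ back to $a^{r-1}$, where $a$ generates $H^1(\mathbb{RP}^{d-1})$. The top class has square zero, whereas $a^{2r-2}\ne0$ because $2r-2\le d-1$. This is a contradiction. ■

For a closed convex cone $\Gamma\subset\mathbb R^r$, let $\Gamma^\circ=\{\lambda:\lambda^Ty\le0\text{ for all }y\in\Gamma\}$.

**Theorem 3.2** *Let $r\ge2$, and let $\Gamma$ be a closed convex cone that is not a subspace. Then $F(\mathbb S)\cap\Gamma$ is empty if and only if for every $z_0\in\mathbb S$ there is a $\lambda\in\Gamma^\circ$ such that $z_0^TA(\lambda)z_0>0$ and $A(\lambda)$ has at most $r-2$ nonpositive eigenvalues.*

*Proof.* The condition is clearly sufficient. For the converse, choose $y'\in-\Gamma$ with $y'\notin\Gamma$. The quadratic map $(z,z')\mapsto F(z)+\|z'\|^2y'$ also avoids $\Gamma$ outside the origin, and its matrices contain the original ones as diagonal blocks. We may therefore assume that $d\ge2r-1$.

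Let $y_0=F(z_0)$ and $0<\rho<\operatorname{dist}(F(\mathbb S),\Gamma)$. There is a smallest $\tau\in(0,1)$ with $\operatorname{dist}(F(\mathbb S),\tau y_0+\Gamma)=\rho$. By projecting onto the cone we obtain $z\in\mathbb S$ with

$$F(z)=\tau y_0+v+\rho\lambda,\qquad v\in\Gamma,\quad\lambda\in\Gamma^\circ,\quad\|\lambda\|=1,\quad\lambda^Tv=0 .$$

The choice of $\tau$ gives $\|\rho\lambda+sy_0\|>\rho$ for small $s>0$, so $\lambda^Ty_0\ge0$. Lemma 3.1 yields

$$\mu_{r-1}(A(\lambda))\ge\lambda^TF(z)\ge\rho>0 .$$

Since $y_0\notin\Gamma$, some $\lambda'\in\Gamma^\circ$ has $y_0^T\lambda'>0$. Adding a small positive multiple of $\lambda'$ to $\lambda$ completes the proof. ■

For $r=2$ and $\Gamma=(-\infty,0]\times\{0\}$ this is the classical theorem on definite pencils [18, Theorem 2.2]. Index bounds for a single $\lambda$, not tied to a given $z_0$, belong to Agrachev's theory [1, 2].

For problem (1.1) we use the natural extension of Moré's well-posedness condition:

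$$w\ne0,\quad w^T\nabla^2c_i\,w=0\ (i\in\mathcal E),\quad w^T\nabla^2c_i\,w\le0\ (i\in\mathcal I)\quad\Longrightarrow\quad w^T\nabla^2q\,w>0.\tag{3.2}$$

Let $\mathcal L(x,\lambda)=q(x)+\sum\lambda_ic_i(x)$. Let $I_j$ be the set of $\lambda\in\mathbb R^m$, with $\lambda_i\ge0$ for $i\in\mathcal I$, such that $\nabla_x^2\mathcal L$ has at most $j$ nonpositive eigenvalues.

**Theorem 3.3** *Let $m\ge1$ and assume (3.2). A feasible point $x^*$ is a global minimizer of (1.1) if and only if*

$$\sup\{\mathcal L(x,\lambda):\lambda\in I_{m-1}\}\ge q(x^*)\qquad\text{for all }x\in\mathbb R^n .$$

*Proof.* The condition is sufficient because $q(x)\ge\mathcal L(x,\lambda)$ at feasible points.

Now let $x^*$ be a global minimizer, let $t<q(x^*)$, and fix $x\in\mathbb R^n$. Let $F$ consist of the homogenizations of $q-t,c_1,\dots,c_m$. Define $\Gamma$ by $y_0\le0$, $y_i=0$ for $i\in\mathcal E$, and $y_i\le0$ for $i\in\mathcal I$. Then $F$ avoids $\Gamma$ at finite points by the choice of $t$, and at infinity by (3.2).

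Theorem 3.2 gives $(\lambda_0,\lambda)\in\Gamma^\circ$ whose matrix is positive at $(x,1)$ and has at most $m-1$ nonpositive eigenvalues. Both conditions are open, so we may assume that $\lambda_0>0$, and then that $\lambda_0=1$. Thus $\mathcal L(x,\lambda)>t$, and $\lambda\in I_{m-1}$ by interlacing. ■

For $m=1$ the supremum is a convex function, and we recover the known convex reformulation [21].

The index $m-1$ cannot be lowered for any $m\ge2$. Let $n=m-1$, let the unit vectors $a_1,\dots,a_m$ be the vertices of a regular simplex, and consider

$$\min\{-\|x\|^2:\|x\|^2+a_i^Tx\le s,\ 1\le i\le m\},\qquad0<s<1/n^2 .$$

Since $\max_ia_i^Tx\ge\|x\|/n$, the minimum is at least $-n^2s^2>-s$. However, $\lambda\in I_{m-2}$ requires $\sum\lambda_i>1$, and then $\mathcal L(0,\lambda)<-s$.

## 4 Deformations

We now prove the main result. Assume (2.1), fix $k\ge0$, and let $V$ be a subspace of $\mathbb R^d$ such that

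$$K=r+k+1,\qquad\dim V\ge K,\qquad e_K(V)<\delta\le\tfrac12 .\tag{4.1}$$

Let $\Pi$ be the orthogonal projector onto $V^\perp$. For $y\in\mathbb R^r$ and $z\in\mathbb S\setminus V$ define

$$\Phi(y,z)=\varphi(F(z)-y)+\delta\log g(z),\qquad g(z)=z^T\Pi z,\qquad\varphi(v)=\sqrt{\|v\|^2+\delta^2}.$$

The first term holds $F(z)$ near $y$, and the second draws $z$ toward $V$. The logarithm is borrowed from Bott's proof [8] of the Lefschetz theorem. There the complex structure forces critical points to have large index. Here the Ritz error does so.

**Lemma 4.1** *At every critical point of $\Phi(y,\cdot)$ on $\mathbb S\setminus V$, the Hessian has at least $k+1$ negative eigenvalues.*

*Proof.* Let $z$ be critical, and set

$$\lambda=\nabla\varphi(F(z)-y),\qquad M=A(\lambda)+\frac{\delta}{g(z)}\,\Pi .$$

Then $\|\lambda\|<1$ and $Mz=\mu z$ for some $\mu$.

Suppose that fewer than $K$ eigenvalues of $M$ are less than $\mu$. Then $z$ is a column of a matrix $U$ of orthonormal eigenvectors for the $K$ smallest eigenvalues of $M$. Since $\operatorname{tr}U^T\Pi U\ge g(z)$, formula (2.2) gives

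$$\sigma_K(A(\lambda))+\delta\le\operatorname{tr}U^TMU=\sigma_K(M)\le\sigma_K(M_V)=\sigma_K(A(\lambda)_V).$$

This contradicts (4.1). Hence $M-\mu I$ is negative definite on a subspace $E\perp z$ of dimension $K$.

The Hessian of $\Phi(y,\cdot)$ on the sphere, in a direction $w\perp z$, equals

$$2w^T(M-\mu I)w+(F'(z)w)^T\,\nabla^2\varphi\,(F'(z)w)-\delta\,\frac{(g'(z)w)^2}{g(z)^2}.$$

It is negative definite on $E\cap\ker F'(z)$, which has dimension at least $K-r=k+1$. ■

Extend $g$ and $\Phi$ to nonunit vectors by replacing $z$ with $z/\|z\|$, and consider the flow

$$\dot y=0,\qquad\dot z=-\nabla_z\Phi(y,z)\tag{4.2}$$

on $\mathbb R^r\times(\mathbb R^d\setminus V)$. This flow preserves $\|z\|$, and scaling $z$ only rescales time.

Set $\gamma=\delta^2/4$. On $\mathbb S$ we have $\|\nabla g\|=2\sqrt{g(1-g)}$, and the gradient of the first term of $\Phi$ has norm at most 2. Therefore, if $0<g\le\gamma$,

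$$\dot g\le\|\nabla g\|\left(2-\frac{\delta\|\nabla g\|}{g}\right)\le\|\nabla g\|\left(2-4\sqrt{1-\gamma}\right)<0 .\tag{4.3}$$

We call $(y,z)$ *trapped* if $g>\gamma$ along its entire forward trajectory. The next argument is the one used to show that gradient descent avoids saddle points [16], except that we keep track of the codimension.

**Lemma 4.2** *The trapped points lie in a countable union of $C^1$ submanifolds of $\mathbb R^{r+d}$, each of codimension at least $k+1$.*

*Proof.* The linearization of (4.2) at an equilibrium is block triangular. By Lemma 4.1 it has at least $k+1$ positive eigenvalues. Theorem 2.2 thus supplies an open neighborhood and a manifold of codimension at least $k+1$. Countably many of these neighborhoods cover the equilibria.

A trapped trajectory converges to an equilibrium by Theorem 2.1. It therefore stays in one of the chosen neighborhoods from some integer time $j$ on, and at time $j$ it lies on the corresponding manifold. The time-$j$ map is a diffeomorphism between open sets, so the preimage of that manifold has the same codimension. ■

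**Theorem 4.3** *Assume (2.1) and (4.1). Let $P$ be a finite simplicial complex of dimension at most $k$, and let $h_0:P\to\mathbb S$ be continuous. Then there is a homotopy $h_\tau:P\to\mathbb S$, $0\le\tau\le1$, such that $h_1(P)\subset V$, such that $h_\tau(u)=h_0(u)$ whenever $h_0(u)\in V$, and such that*

$$\|F(h_\tau(u))-F(h_0(u))\|\le\eta(\delta)\equiv2\delta\,\big(2+\log(1/\delta)\big)$$

*for all $u\in P$ and all $\tau$.*

*Proof.* The homotopy has three stages.

We first move the family off the trapped set. Let $\psi:P\to\mathbb R^{r+d}$ be a piecewise linear approximation of $(F\circ h_0,h_0)$. If $\psi(u)+b$ is trapped for some $u$, then $b$ is the difference of a trapped point and a value of $\psi$. By Lemma 4.2, such vectors $b$ lie in countably many $C^1$ images of manifolds of dimension at most

$$(r+d-k-1)+k<r+d .$$

They form a set of measure zero. Choose a small $b$ outside this set and normalize the second component of $\psi+b$. For any $\xi>0$ we obtain in this way continuous maps $y:P\to\mathbb R^r$ and $\tilde z:P\to\mathbb S$, within $\xi$ of $F\circ h_0$ and $h_0$, such that no $(y(u),\tilde z(u))$ is trapped.

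Let $\theta(u)=\min\{1,2g(h_0(u))/\gamma\}$, and let $z(u)$ be the normalization of $(1-\theta(u))h_0(u)+\theta(u)\tilde z(u)$. If $\theta(u)=1$, then $z(u)=\tilde z(u)$. If $\theta(u)<1$ and $\xi$ is small, then $g(z(u))<\gamma$. In either case $(y(u),z(u))$ is not trapped. The first stage moves $h_0(u)$ to $z(u)$ along the short great circle arc, and changes $F$ by $O(\xi)$.

In the second stage, points with $g(z(u))\le\gamma$ stay fixed. Every other point follows (4.2), with $y=y(u)$, until the first time $T(u)$ at which $g=\gamma$. By (4.3) the crossing is transversal. Hence $T$, extended by zero, is continuous on $P$, and flowing for time $\tau T(u)$ defines a homotopy. Along the trajectory $\Phi$ decreases and $\gamma\le g\le1$, so

$$\|F-y(u)\|\le\varphi(F-y(u))\le\varphi\big(F(z(u))-y(u)\big)+\delta\log\frac1\gamma\le\delta+\delta\log\frac4{\delta^2}+O(\xi).$$

All points now satisfy $g\le\gamma$. The third stage moves each of them along a great circle to the nearest point of $V\cap\mathbb S$. The sine of the angle traversed is at most $\delta/2$, so $F$ changes by at most $1.1\,\delta$.

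No stage moves a point with $h_0(u)\in V$. The total change in $F$ is at most

$$2\delta\log(1/\delta)+(2.1+\log4)\,\delta+O(\xi),$$

which is less than $\eta(\delta)$ for small $\xi$. ■

The number $K$ of eigenvalues must grow linearly with both $r$ and $k$.

For $r$, let $z$ be a complex polynomial of degree less than $K$, and let $F(z)$ be a suitable multiple of the $r=4K-2$ real coefficients of $z^2$. Since $F(iz)=-F(z)$, each $A(\lambda)$ has at least $K$ nonpositive eigenvalues. Add one variable on which $F$ does not depend, and let $V$ be the original space. Then $e_K(V)=0$. Yet $F$ has a zero on $\mathbb S$ and none on $\mathbb S\cap V$.

For $k\ge1$, take $r=1$, $A_1=\operatorname{diag}(-I_{k+1},I_k)$, and $V=\{z:z_1=0\}$. Then $e_k(V)=0$. The $k$-sphere on which $F=-1$ is not contractible in $\{F<0\}$, but every map into $V\cap\{F<0\}$ is.

We return to problem (1.1). Set $c_0=q$, write $c_i(x)=(x,1)^T\hat A_i(x,1)$ with $\hat A_i$ symmetric, and assume that

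$$\|\hat A_i\|\le1,\qquad0\le i\le m .\tag{4.4}$$

Let $\hat A_{m+1}$ be the matrix of the constant function 1, and let $r=m+2$. The $r$ matrices $\hat A_i/\sqrt r$ satisfy (2.1). Given $0<\epsilon\le1$, let $\delta\le1/2$ be the largest power of 2 with $30\sqrt r\,\eta(\delta)\le\epsilon$. Then $1/\delta\le C_m\log(2/\epsilon)/\epsilon$.

We say that a subspace $W\subset\mathbb R^n$ is *$(k,\epsilon)$-accurate* if $W=\mathbb R^n$ or if $V=W\times\mathbb R$ satisfies (4.1) for these matrices. Here $K=m+k+3$. Any subspace that contains an accurate subspace is accurate. Let $B$ be the closed unit ball of $\mathbb R^n$.

**Theorem 4.4** *Assume (4.4), and let $W$ be $(k,\epsilon)$-accurate. Let $P$ be a finite simplicial complex of dimension at most $k$, and let $x_0:P\to B$ be continuous. Then there is a homotopy $x_\tau:P\to B$ that ends in $W$, is stationary wherever $x_0(u)\in W$, and satisfies*

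$$|c_i(x_\tau(u))-c_i(x_0(u))|\le\epsilon,\qquad0\le i\le m .$$

*Proof.* We may assume that $W\neq\mathbb R^n$. Apply Theorem 4.3 to $h_0=(x_0,1)/\sqrt{1+\|x_0\|^2}$. Each $h_\tau^T\hat A_ih_\tau$ changes by at most $\omega=\epsilon/30$.

Let $\zeta_\tau$ be the square of the last coordinate of $h_\tau$. Then $\zeta_0\ge1/2$, and hence $\zeta_\tau\ge1/4$. Thus $h_\tau$ is a positive multiple of a vector $(\tilde x_\tau,1)$, where

$$c_i(\tilde x_\tau)=\frac{h_\tau^T\hat A_ih_\tau}{\zeta_\tau},\qquad\|\tilde x_\tau\|^2=\frac1{\zeta_\tau}-1 .$$

Since $|c_i|\le2$ on $B$, these formulas show that $c_i$ changes by at most $12\omega$ and $\|\tilde x_\tau\|^2$ by at most $8\omega$.

Let $x_\tau$ be the radial projection of $\tilde x_\tau$ onto $B$. The projection preserves $W$ and moves $\tilde x_\tau$ by at most $4\omega$. Since $\|\nabla c_i\|\le2\sqrt5$ on $2B$, it changes $c_i$ by at most $18\omega$. The total is at most $30\omega=\epsilon$. ■

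For convex constraints, as in the CDT problem, the deformation can be kept exactly feasible.

**Corollary 4.5** *In Theorem 4.4, suppose that $c_1,\dots,c_m$ are convex with $c_i(0)\le-\kappa<0$, and that $x_0$ takes values in $\Omega=\{x\in B:c_i(x)\le0,\ 1\le i\le m\}$. Then there is a homotopy within $\Omega$ that ends in $W$, is stationary wherever $x_0(u)\in W$, and changes $q$ by at most $\epsilon(1+3/\kappa)$.*

*Proof.* Compose the homotopy with the radial retraction onto the convex set $\Omega$, which has the origin in its interior. If $x\in B$ and $c_i(x)\le\epsilon$ for $1\le i\le m$, then $\kappa x/(\kappa+\epsilon)\in\Omega$. The retraction therefore moves $x$ by at most $\epsilon/\kappa$. Finally, $\|\nabla q\|<3$ on $B$. ■

## 5 Algorithms

Although $F(\mathbb S)$ need not be convex, the Ritz error measures the approximation of a convex set. We use the theorem of Bronshtein and Ivanov [9]: for $0<s\le1$, a compact convex subset of the unit ball of $\mathbb R^r$ is within Hausdorff distance $s$ of a polytope with at most $C_rs^{-(r-1)/2}$ vertices.

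**Theorem 5.1** *Assume (2.1), and let $K\le d$ and $0<\delta\le1/2$. There is a subspace $V$ with $e_K(V)<\delta$ and*

$$\dim V\le C_r\,K\,(K/\delta)^{(r-1)/2}.$$

*Consequently, under (4.4) there is a $(k,\epsilon)$-accurate subspace that satisfies (1.2).*

*Proof.* For $U\in\mathbb R^{d\times K}$ with orthonormal columns, let $v(U)$ be the vector with components $\operatorname{tr}U^TA_iU$. The convex hull $\mathcal C$ of these vectors lies in the ball of radius $K$. By (2.2), $\sigma_K(A(\lambda))$ is the minimum of $\lambda^Tv$ on $\mathcal C$.

Approximate $\mathcal C$ within $\delta/4$ by a polytope. Replace each vertex by the nearest point of $\mathcal C$, and write that point as a convex combination of $r+1$ vectors $v(U)$. This gives at most $C_r(K/\delta)^{(r-1)/2}$ matrices $U$. For each $\|\lambda\|\le1$, one of them satisfies

$$\operatorname{tr}U^TA(\lambda)U\le\sigma_K(A(\lambda))+\delta/2 .$$

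Let $V$ be the span of all their columns.

For the last claim, let $W$ be the projection of $V\subset\mathbb R^{n+1}$ onto the first $n$ coordinates, so that $V\subset W\times\mathbb R$. If $n+1<K$, take $W=\mathbb R^n$. ■

For fixed $r$ and $k$, Theorems 4.3 and 5.1 achieve error $\epsilon$ on the sphere with dimension $\epsilon^{-(r-1)/2}$, up to a power of $\log(1/\epsilon)$. This exponent is optimal, even for $k=0$.

To see this, choose unit vectors $v_1,\dots,v_d\in\mathbb R^r$ at mutual distance at least $2\sqrt\epsilon$, with $d\ge\epsilon^{-(r-1)/2}/C_r$, and let $F(z)=\sum z_j^2v_j$. If $z\in\mathbb S$ and $\|F(z)-v_j\|\le\epsilon$, then

$$2\epsilon(1-z_j^2)\le\sum_l z_l^2(1-v_l^Tv_j)\le\epsilon .$$

Suppose that $V$ contains such a $z$ for every $j$. Then every diagonal entry of the projector onto $V$ is at least $1/2$, and so $\dim V\ge d/2$.

A somewhat larger subspace can be computed from matrix-vector products by randomized subspace iteration [12]. We count real arithmetic operations, comparisons, square roots, and normal random samples at unit cost. Let $N$ be $n$ plus the number of nonzero entries in $\hat A_0,\dots,\hat A_m$.

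**Theorem 5.2** *Assume (4.4), and let $k\ge1$, $0<\epsilon\le1$, and $0<p<1$. With*

$$N\,\log(2n/p)\,(2k/\epsilon)^{C_m}\tag{5.1}$$

*operations one can compute an orthonormal basis of a subspace $W$ of dimension at most $(2k/\epsilon)^{C_m}$, together with the restrictions of $q,c_1,\dots,c_m$ to $W$. With probability at least $1-p$, the subspace is $(k,\epsilon)$-accurate.*

*Proof.* We may assume that $d=n+1\ge K$. Choose a $\delta/(8K)$-net of the unit sphere of $\mathbb R^r$ with $J\le C_r(K/\delta)^{r-1}$ points. The function maximized in (2.3) is positively homogeneous and $2K$-Lipschitz. It is therefore enough to approximate, at each net point $\lambda$, each of the $K$ smallest eigenvalues within $\omega=\delta/(2K)$.

Let $M=2I-A(\lambda)$, with eigenvalues $3\ge\alpha_1\ge\dots\ge\alpha_d\ge1$. Let $G$ be a $d\times K$ standard normal matrix. In an eigenbasis of $M$, split $G$ into its first $K$ rows $G_1$ and the remainder $G_2$. The norm of each row of $G_1^{-1}$ is the reciprocal of the absolute value of a standard normal variable. This fact and Markov's inequality for $\|G_2\|_F^2$ show that, with probability at least $1-p/J$,

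$$\|G_2G_1^{-1}\|\le T\equiv\sqrt d\,K^2(2J/p)^{3/2}.$$

Fix $i\le K$. For each unit vector $a\in\mathbb R^K$ supported on the first $i$ coordinates, the range of $M^jG$ contains $v=M^j(a,G_2G_1^{-1}a)$. Moreover,

$$v^T\big(M-(\alpha_i-\omega)I\big)v\ge\omega\,\alpha_i^{2j}-2T^2(\alpha_i-\omega)^{2j}\ge0$$

once $j\ge\frac{3}{2\omega}\log(2T^2/\omega)$. By the minimax principle, the $i$th Ritz value of $A(\lambda)$ on this range is at most $\mu_i(A(\lambda))+\omega$.

Let $V$ be the sum of these ranges over the net, and define $W$ as in Theorem 5.1. The iteration needs $JKj$ matrix-vector products. Orthogonalization and restriction need $C_mN(JK)^2$ further operations. ■

## 6 Approximate Level Sets

A *box* $Y\subset\mathbb R^{m+1}$ is a product of closed intervals, which may be points or unbounded. Let $Y^\epsilon$ be the box obtained by extending each interval by $\epsilon$ at both ends. Define

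$$S(Y)=\{x\in B:(q(x),c_1(x),\dots,c_m(x))\in Y\},\qquad S_W(Y)=S(Y)\cap W .$$

The feasible points of (1.1) in $B$ with $q(x)\le t$ form a set of this kind.

For $Y\subset Z$, the *persistent Betti number* $\beta_j(Y,Z)$ is the rank of $H_j(S(Y))\to H_j(S(Z))$, with rational coefficients. For example, $\beta_0(Y,Z)$ is the number of components of $S(Z)$ that meet $S(Y)$. We define $\beta_j^W$ in the same way from $S_W$.

**Theorem 6.1** *Assume (4.4), and let $W$ be $(k,\epsilon)$-accurate with $k\ge1$.*

(a) *Every point of $S(Y)$ is joined to $W$ by a path in $S(Y^\epsilon)$.*

(b) *Two points of $S_W(Y)$ that are joined in $S(Y)$ are joined in $S_W(Y^\epsilon)$.*

(c) *If $Y^\epsilon\subset Z$ and $j<k$, then*

$$\beta_j(Y,Z^\epsilon)\le\beta_j^W(Y^\epsilon,Z^\epsilon)\le\beta_j(Y^\epsilon,Z).$$

*Proof.* Parts (a) and (b) are Theorem 4.4 for a point and for an interval.

A relative $j$-cycle is carried by a map from a finite simplicial pair of dimension $j$. Theorem 4.4 therefore shows that, for every box $Y$ and every $j\le k$, the map

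$$H_j\big(S(Y),S_W(Y)\big)\longrightarrow H_j\big(S(Y^\epsilon),S_W(Y^\epsilon)\big)$$

is zero. We draw two conclusions from the exact sequences of these pairs.

First, the image of $H_j(S(Y))$ in $H_j(S(Y^\epsilon))$ lies in the image of $H_j(S_W(Y^\epsilon))$. This gives the left inequality.

Second, for $j<k$, a class of $H_j(S_W(Z))$ that vanishes in $S(Z)$ also vanishes in $S_W(Z^\epsilon)$. Hence $\beta_j^W(Y^\epsilon,Z^\epsilon)$ is at most the rank of $H_j(S_W(Y^\epsilon))\to H_j(S(Z))$. This map factors through $H_j(S(Y^\epsilon))$, which gives the right inequality. ■

Barvinok [4] proved that a set defined by $s$ quadratic inequalities in dimension $\ell\ge2$ has Betti numbers at most $\ell^{O(s)}$. Applying this to $S_W(Y^\epsilon)$, and using the first conclusion above, we obtain

$$\beta_j(Y,Y^\epsilon)\le\big(2(j+1)/\epsilon\big)^{C_m}.$$

Thus the topology that survives a tolerance $\epsilon$ is bounded, in each degree, independently of $n$.

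For the reduced problem we use two known algorithms. Grigoriev and Pasechnik [11] compute, in $\ell^{O(s)}$ operations, algebraic representations of points that meet every component of the solution set of $s$ quadratic equations in $\ell$ variables. Basu, Pasechnik, and Roy [5] compute, in $\ell^{2^{O(s)}}$ operations, the Betti numbers of any set formed by unions and intersections from $s$ quadratic equations and weak inequalities.

**Theorem 6.2** *Fix $m$, and assume the hypotheses of Theorem 5.2. Each of the following tasks can be done within the operation bound (5.1), with probability of error at most $p$.*

(a) *Given a box $Y$, list points of $S(Y^\epsilon)$ such that every point of $S(Y)$ is joined to one of them in $S(Y^\epsilon)$.*

(b) *Given $a,b\in S(Y)$, report correctly either that they are joined in $S(Y^\epsilon)$ or that they are not joined in $S(Y)$.*

(c) *Given boxes with $Y^\epsilon\subset Z$, compute for each $j<k$ an integer between $\beta_j(Y,Z^\epsilon)$ and $\beta_j(Y^\epsilon,Z)$.*

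*Proof.* Compute $W$ by Theorem 5.2, and in case (b) add $a$ and $b$ to it. The remaining work involves $O(m)$ quadratics in $(2k/\epsilon)^{C_m}$ variables.

For (a), introduce squared slack variables and apply [11] to $S_W(Y^\epsilon)$. The claim follows from Theorem 6.1(a).

By Theorem 6.1, parts (b) and (c) require only the ranks $\rho_j$ of the maps $H_j(T)\to H_j(T')$. Here $(T,T')$ is $(\{a,b\},S_W(Y^\epsilon))$ in (b), and $(S_W(Y^\epsilon),S_W(Z^\epsilon))$ in (c). The set

$$D=(T'\times\{0,1\})\cup(T\times[0,1])$$

retracts onto $T'\times\{0\}$, so $H_j(D)\cong H_j(T')\oplus H_j(T',T)$. If $b_j$ denotes the Betti number, the exact sequence of the pair gives

$$b_j(D)=2b_j(T')-\rho_j+b_{j-1}(T)-\rho_{j-1},$$

where terms with index $-1$ are zero. The sets $T$, $T'$, and $D$ are each described by $O(m)$ quadratics; a single point $a$ is described by $\|x-a\|^2=0$. Hence [5] supplies their Betti numbers, and the formula determines $\rho_0,\rho_1,\dots$ in turn. ■

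Suppose that (1.1) has a feasible point in $B$, and let $q^*$ be its minimum over $B$. Applying part (a) at levels $t\in[-2,2+\epsilon]$ spaced $\epsilon$ apart gives a point with $q(x)\le q^*+2\epsilon$ and constraint violations at most $\epsilon$. This is an approximate global minimizer in the sense of [18].

Under the hypotheses of Corollary 4.5 the same proofs apply with the constraints held exactly, and only the level of $q$ is relaxed. In particular, the mountain pass value between two feasible points of a CDT problem, that is, the least possible maximum of $q$ along a feasible path, can be computed within $O(\epsilon/\kappa)$ at the cost (5.1).

## 7 Concluding Remarks

With one constraint, the global minimum is governed by the smallest eigenvalue of a pencil. With $m$ constraints, $m+k+3$ eigenvalues of the corresponding family govern the level sets through dimension $k$. Since the deformation nearly preserves each quadratic separately, the same subspace also serves every Lipschitz penalty or merit function built from them.

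The results of Sections 4–6 concern a ball. Under (3.2), the argument of [18, Theorem 2.1] shows that the level sets of (1.1) are bounded, so the problem can be scaled to a ball. The radius must be known, however, and it enters the tolerance through (4.4). Features that disappear when the bounds are relaxed by $\epsilon$, such as shallow local minimizers, need not be preserved.

The cost (5.1) is polynomial in $1/\epsilon$ rather than in $\log(1/\epsilon)$, and in Theorem 6.2(b) and (c) the exponent $C_m$ is exponential in $m$. We have not analyzed rounding errors. We also do not know whether the logarithm in Theorem 4.3 is necessary.
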